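# Sharp Kullback Risk Bounds for the Geometric Mean of Bayes Predictive Densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hartigan proposed estimating a density by the normalized geometric mean of the first $N$ Bayes predictive densities. The known bound on its Kullback risk is $1/N$ times the cumulative risk, which is of order $(\log N)/N$ in parametric problems. We study how much of this bound the normalization removes, for i.i.d. data and an arbitrary model and prior with finite cumulative risk. If the predictive density based on $n$ observations has risk at most $\lambda/(n+1)$ for each $n$, with $\lambda\ge1$, the geometric mean has risk at most $(\lambda\log\lambda+C\lambda)/N$, where $C$ is an absolute constant. A uniform location family shows that only the value of $C$ can be improved. The upper bound is a case of an inequality that assumes no rate. Under the same hypothesis on the risks, the arithmetic mean can have risk asymptotic to $\lambda(\log N)/N$, and so can the geometric mean of predictors that are not Bayes. What distinguishes Bayes rules is exchangeability, which under this hypothesis forces the regret to have exponential tails about its expectation. Each power mean strictly between the geometric and the arithmetic has risk $O(\lambda/N)$.

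*Keywords:* PREDICTIVE DENSITY; GEOMETRIC MEAN; CUMULATIVE KULLBACK-LEIBLER RISK; EXCHANGEABILITY; CONCENTRATION OF REGRET.

## 1. INTRODUCTION

This paper concerns the passage from the cumulative risk of Bayes predictive densities to the risk of a single density estimator. We give upper and lower bounds for the estimator obtained by averaging the logarithms of the predictive densities and then normalizing.

Barron (1999) bounds the time average of the Kullback risks by an index of resolvability. In his reply to the discussion he considers two estimators whose individual risks inherit this bound. One is the arithmetic mean of the predictive densities, raised by Ghosh. The other is their geometric mean, which he attributes to Hartigan. Before normalization the geometric mean attains the time average risk exactly. Barron notes that normalization gives some improvement, and leaves its size unexamined.

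The size matters because risks of $\lambda/(n+1)$ have time average about $\lambda(\log N)/N$. We show that for Bayes rules normalization removes the factor $\log N$, without smoothness or boundedness conditions, and that a factor $\log\lambda$ takes its place. When the individual risks are at most $\lambda/(n+1)$, with $\lambda\ge 1$, the worst cases for large $N$ are as follows.

| Normalized average | $N$ times the risk |
|---|---|
| Arithmetic mean of Bayes predictive densities | $(1+o(1))\,\lambda\log N$ |
| Geometric mean of arbitrary predictors | $(1+o(1))\,\lambda\log N$ |
| Geometric mean of Bayes predictive densities | $\lambda\log\lambda+O(\lambda)$ |
| Power mean of order $0<\alpha<1$ | at most $C_\alpha\lambda$ |

The second row shows the difficulty. A geometric mean is pulled down by any one factor that is extremely small, so early errors can persist, and no argument from the individual risks alone can give the third row. We use the fact that a Bayes mixture treats all subsamples alike. Its regret on the whole sample is nearly as large as the greatest of its regrets on disjoint blocks. Slow growth of the expected regret therefore makes the regret concentrate, and this limits the damaging early errors.

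Several lines of earlier work bear on these results. The arithmetic mean appears in Barron (1987), and is developed in Yang and Barron (1999), Catoni (2004), and Martin and Hong (2012). The logarithm lost by passing through cumulative risk is discussed by Mourtada and Gaïffas (2022). Known remedies change the estimator, for instance by tempering the posterior and localizing the bound (Catoni 2004, Zhang 2006), or by averaging only the later predictions, as Rakhlin, Shamir and Sridharan (2012) do in stochastic optimization. For Hartigan's estimator we know of no general bound beyond that of Barron (1999). Our comparison of a sample with its blocks is modeled on the argument by which Bollobás and Thomason (1987) showed that monotone properties have thresholds.

## 2. PRELIMINARIES

Logarithms are natural, and $v^+$ and $v^-$ are the positive and negative parts of $v$. The letter $C$ denotes an absolute constant that may change between occurrences, and $C_\alpha$ a constant depending only on $\alpha$.

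### 2.1. *Risk and Regret*

Let $X_1,X_2,\ldots$ be i.i.d. with density $p$ with respect to a $\sigma$-finite measure. All expectations refer to this law. A jointly measurable family of densities $p(x|\theta)$, which need not contain $p$, and a proper prior $W$ give the mixture and the predictive densities
$$m(X^n)=\int\prod_{i=1}^np(X_i|\theta)\,W(d\theta),\qquad \hat p_n(x)=\frac{m(X^n,x)}{m(X^n)}.$$
With $D(p,q)=\int p\log(p/q)$, the individual and cumulative risks are
$$r_n=ED(p,\hat p_n),\qquad D_N=\sum_{n=0}^{N-1}r_n.$$
We assume throughout that $D_N$ is finite for the $N$ under consideration.

The regret and its increments are
$$Y_n=\log\frac{p(X^n)}{m(X^n)},\qquad J_n=Y_{n+1}-Y_n=\log\frac{p(X_{n+1})}{\hat p_n(X_{n+1})},$$
with $Y_0=0$. The chain rule gives $EY_n=D_n$. Also $E[e^{-J_n}|X^n]\le1$.

### 2.2. *The Normalizing Constant*

Hartigan's estimator is $g_N=G_N/Z_N$, where
$$G_N(x)=\prod_{n=0}^{N-1}\hat p_n(x)^{1/N},\qquad Z_N=\int G_N.$$
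Almost surely $0<Z_N\le1$. The usual decomposition for a logarithmic pool (see Heskes 1998) reads
$$ND(p,g_N)=\sum_{n=0}^{N-1}D(p,\hat p_n)+N\log Z_N.\tag{1}$$
Thus the risk $\rho_N=ED(p,g_N)$ satisfies $N\rho_N=D_N+NE\log Z_N$. Dropping the last term gives Barron's bound $N\rho_N\le D_N$.

### 2.3. *Regret on Blocks*

Exchangeability enters through the following lemma.

**Lemma 1:** *Blocks. Let $Y^{(1)},\ldots,Y^{(K)}$ be the regrets computed separately from $K$ disjoint blocks of $n$ observations among the first $n'\le N$. They are independent copies of $Y_n$, and*
$$E\big[e^{Y^{(j)}-Y_{n'}}\,\big|\,\text{block } j\big]\le1.$$
*Consequently $\xi=\max_jY^{(j)}-Y_{n'}-\log K$ has $Ee^\xi\le1$, and*
$$E\max_jY^{(j)}\le D_{n'}+\log K.\tag{2}$$
*Moreover, for $2n\le N$,*
$$E(Y_n-D_n)^+=E(Y_n-D_n)^-\le D_{2n}-D_n+\log2.\tag{3}$$

*Proof of Lemma 1:* Under the mixture, each block has the same marginal density as the first $n$ observations. So $e^{Y^{(j)}-Y_{n'}}$ is the mixture's conditional density of the remaining observations given block $j$, divided by their true density. Its conditional expectation is at most one. Summing over $j$ gives $Ee^\xi\le1$, and Jensen's inequality gives (2).

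If $T_1,T_2$ are independent copies of $Y_n-D_n$, then $ET_1^+\le E(T_1-T_2)^+=E\max(T_1,T_2)$. Hence (3) follows from (2) with $K=2$. ∎

## 3. RISK OF THE GEOMETRIC MEAN

We measure the risk accumulated at sample sizes comparable to $n$ by
$$\kappa(n)=1+\sum_{i=1}^N r_{i-1}\min\Big\{\frac in,\frac ni\Big\}^{1/4},\qquad 1\le n\le N.$$
This quantity plays the part of a dimension. If $r_{i-1}\le\lambda/i$ for all $i\le N$, comparison with integrals gives $\kappa(n)\le1+8\lambda$. In general, inspection of the weights shows that
$$\kappa(n')\le\max\{n/n',\,n'/n\}^{1/4}\,\kappa(n)\tag{4}$$
and, for positive integers $K$ and indices not exceeding $N$,
$$D_{Kn}-D_n\le K^{1/4}\kappa(n),\qquad D_n-D_{\lfloor n/K\rfloor}\le K^{1/4}\kappa(n),\qquad D_n\le n^{1/4}\kappa(n).\tag{5}$$

**Theorem 1:** *For every model, prior and density $p$ with $D_N<\infty$, and every integer $1\le M\le N$,*
$$N\rho_N\le D_N-D_M+C\Big\{\kappa(N)+\frac MN\,\kappa(M)^2\Big\}.$$

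The proof is in Section 6. When $M\kappa(M)$ is of order $N$, the remainder is of order $\kappa(N)+\kappa(M)$. Up to that remainder, normalization cancels all the risk of the first $M$ predictions.

**Corollary:** *Let $\lambda\ge1$.*

(a) *If $r_n\le\lambda/(n+1)$ for all $n<N$, then $N\rho_N\le\lambda\log\lambda+C\lambda$.*

(b) *If every $D_n$ is finite and $D_{2n}-D_n$ is bounded, then $\rho_N=O(1/N)$.*

(c) *If $D_n=\lambda\log n+a+o(1)$, then $\limsup N\rho_N\le\lambda\log\lambda+C\lambda$, whatever the constant $a$.*

*Proof:* In (a), if $\lambda>N$, use $N\rho_N\le D_N\le\lambda(1+\log N)$. Otherwise take $M=\lfloor N/\lambda\rfloor$. Then $\kappa\le9\lambda$ and
$$D_N-D_M\le\lambda\Big(1+\log\frac N{M+1}\Big)\le\lambda(1+\log\lambda).$$

For (b), group the terms of $\kappa$ into $i=1$ and the ranges $2^{j-1}<i\le2^j$. Each group has bounded total risk, and the weights decay geometrically as the group moves away from $n$. So $\kappa$ is bounded uniformly in $n$ and $N$, and we take $M=N$.

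In (c) the group totals tend to $\lambda\log2$, and the weight of any fixed group tends to zero as $n\to\infty$. Hence $\kappa(n)\le C\lambda$ for all large $n$, uniformly in $N$. Take $M=\lfloor N/\lambda\rfloor$, for which $D_N-D_M\to\lambda\log\lambda$. ∎

Part (b) applies wherever the expansion of Clarke and Barron (1990) holds. It also applies to expansions $D_n=\lambda\log n-b\log\log n+O(1)$ of the kind found for singular models by Watanabe (2001). It needs no individual risk bound.

By (1), the quantity being bounded has a second interpretation. The sum $\sum_{n<N}D(p,\hat p_n)$ is the cumulative prequential risk considered in Dawid's discussion of Barron (1999), and it depends on the unknown $p$. The statistic $N\log(1/Z_N)$ does not depend on $p$ and never exceeds this sum. Under (a) or (b), their expected difference is bounded uniformly in $N$.

The proof of Theorem 1 uses only that $m$ is an exchangeable density for $N$ observations. So it also covers the conditional densities of normalized maximum likelihood for an i.i.d. family at horizon $N$, when that distribution exists.

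## 4. LOWER BOUNDS AND EXAMPLES

### 4.1. *A Uniform Location Family*

Let $p(x|\theta)$ be uniform on $(\theta,\theta+1)$, let the prior live on $[0,1)$, and let the data be uniform on $(0,1)$.

**Theorem 2:** *In this setting, for every prior with $D_N<\infty$ and every integer $2\le M\le N/2$,*
$$N\rho_N\ge D_N-D_M-C\Big\{\kappa(M)+\frac NM\Big\}.$$
*For the prior density $\lambda\theta^{\lambda-1}$ with $\lambda\ge1$, we have $r_n=\lambda/(n+1)$ for every $n$, and*
$$\liminf_{N\to\infty}N\rho_N\ge\lambda\log\lambda-\lambda.$$

Whenever $M$ in this range has $M\kappa(M)$ within a fixed factor of $N$, the two theorems together give
$$N\rho_N=D_N-D_M+O\big(\kappa(M)+\kappa(N)\big)$$
for every such prior. The second assertion shows that only $C$ can be improved in parts (a) and (c) of the Corollary.

*Proof:* Put $F(x)=W[0,x)$ and $U_n=\min_{i\le n}X_i$, with $U_0=1$. Then $m(X^n)=F(U_n)$, so $Y_n$ is nondecreasing and moves only at a new minimum. Fix $0<a<1$. A move caused by an observation above $a$ leaves the minimum above $a$. Therefore
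$$\sum_{n<N}J_n1\{X_{n+1}>a\}\le\log\frac1{F(a)}.$$
Restrict the integral defining $Z_N$ to $(a,1)$ and apply Jensen's inequality to get
$$NE\log Z_N\ge N\log(1-a)-\frac1{1-a}\,E\sum_{n<N}J_n1\{X_{n+1}>a\}.\tag{6}$$
Since $\log(1-a)\ge-a/(1-a)$, identity (1) yields
$$N\rho_N\ge D_N-\frac{Na+\log(1/F(a))}{1-a}.\tag{7}$$

Take $a=1/M$ and write $\ell=\log(1/F(a))$. With probability at least $1/2$ we have $U_M\le a$, and then $Y_M\ge\ell$. By (3) and (5),
$$\ell-D_M\le2E(Y_M-D_M)^+\le C\kappa(M).$$
The last inequality of (5) now gives $\ell/M\le C\kappa(M)$. As $1/(1-a)\le1+2/M$, the first assertion follows from (7).

When $F(x)=x^\lambda$, we have $D_n=\lambda E\log(1/U_n)=\lambda H_n$, where $H_n=\sum_{i\le n}1/i$. Taking $a=\lambda/N$ in (7), for $N>\lambda$, gives
$$N\rho_N\ge\lambda H_N-\frac{\lambda+\lambda\log(N/\lambda)}{1-\lambda/N}.$$
The second assertion follows because $H_N\ge\log N$. ∎

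Some information on how the risk is spread over time is indispensable. For $N\ge2$, put prior mass $w$ at $0$ and $1-w$ at $1/N$. Then $D_N=\{1-(1-1/N)^N\}\log(1/w)$ can take any positive value, while (7) with $a\downarrow1/N$ gives $N\rho_N\ge D_N-2$. So no bound on $N\rho_N$ in terms of $N$ and $D_N$ alone improves Barron's by more than $2$.

### 4.2. *Positive Mass on Kullback Neighborhoods*

With the prior density $\lambda\theta^{\lambda-1}$, the preceding example gives no mass to Kullback neighborhoods of $p$. This feature is not the cause of the factor $\log\lambda$.

Keep the prior and $p$, and let $p(x|\theta)=\min\{1,(x/\theta)^{2\lambda}\}$ on $(0,1)$, with the remaining mass spread uniformly on $(1,2)$. The divergence of this density from $p$ is $D(p,p(\cdot|\theta))=2\lambda\theta$, so every Kullback neighborhood has positive prior mass. Splitting the mixture integral at $\theta=U_n$ shows that
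$$U_n^\lambda\le m(X^n)\le U_n^\lambda+\int_{U_n}^\infty(U_n/\theta)^{2\lambda}\lambda\theta^{\lambda-1}d\theta=2U_n^\lambda.$$
Thus $V_n=\lambda\log(1/U_n)-Y_n$ lies in $[0,\log2]$, with $V_0=0$, and $D_n$ is within $\log2$ of $\lambda H_n$.

The differences $V_n-V_{n+1}$ telescope over each run of observations above $a$. Every run other than an initial one follows an observation not exceeding $a$. Hence
$$E\sum_{n<N}J_n1\{X_{n+1}>a\}\le\lambda\log(1/a)+Na\log2.$$
Using (6) with $a=\lambda/N$, we again obtain $\liminf N\rho_N\ge\lambda\log\lambda-C\lambda$.

### 4.3. *The Arithmetic Mean Keeps the Logarithm*

Give the Bernoulli family the same prior density $\lambda\theta^{\lambda-1}$, and let the true parameter be zero. Then $\hat p_n(1)=\lambda/(n+\lambda+1)$ and $r_n=\log(1+\lambda/(n+1))\le\lambda/(n+1)$. The arithmetic mean has risk
$$-\log\Big(1-\frac1N\sum_{n<N}\frac{\lambda}{n+\lambda+1}\Big)\sim\frac{\lambda\log N}N.$$
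So for this estimator the bound $D_N/N$ is asymptotically exact, even when the Corollary applies to the geometric mean.

### 4.4. *Predictors That Are Not Bayes*

Let $p$ be uniform on $(0,1)$, and set $\epsilon_n=2^{-n-1}$ and $\ell_n=\lambda/((n+1)\epsilon_n)$. Let $q_n$ equal $e^{-\ell_n}$ on $(0,\epsilon_n)$ and $1$ on $[\epsilon_n,1)$, with the remaining mass uniform on $(1,2)$. Then $D(p,q_n)=\lambda/(n+1)$, exactly as in Theorem 2.

On $(0,1)$ the geometric mean of $q_0,\ldots,q_{N-1}$ is at least $1-\sum_n\min\{1,\ell_n/N\}1\{x<\epsilon_n\}$. Its integral $Z_N$ therefore satisfies
$$1-Z_N\le\sum_{n\ge0}\min\Big\{2^{-n-1},\frac{\lambda}{N(n+1)}\Big\}=O\Big(\frac{\lambda\log\log N}N\Big),$$
as is seen by splitting the sum at $\log_2N$. By (1), the normalized geometric mean has risk asymptotic to $\lambda(\log N)/N$. Thus Theorem 1 fails for general prediction strategies.

## 5. CONCENTRATION OF THE REGRET

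The property of Bayes rules that excludes the last example is of interest in itself. The growth of the expected regret controls the distribution of the actual regret.

**Theorem 3:** *Suppose a Bayes rule has $r_n\le\lambda/(n+1)$ for all $n\ge0$, where $\lambda\ge1$. Then for all $n\ge1$ and $t\ge2$,*
$$P\{Y_n-D_n>\lambda t+9\lambda\}\le e^{-t},$$
$$P\{D_n-Y_n>t+(\lambda+1)\log t+8\lambda\}\le2e^{-t}.$$

Neither coefficient of $t$ can be reduced. In Section 4.1 with prior density $\lambda\theta^{\lambda-1}$, the regret is $\lambda\log(1/U_n)$, and $nU_n$ has a standard exponential limit. This settles the first inequality. For the second, take standard normal data and the unit-variance normal location family with a standard normal prior. There $r_n\le1/(2n+2)$, and $D_n-Y_n$ converges in law to $(\chi_1^2-1)/2$.

*Proof:* The right side of (3) is at most $2\lambda$. By Markov's inequality, for every $i\ge0$,
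$$P\{Y_i>D_i+6\lambda\}\le1/3,\qquad P\{Y_i<D_i-6\lambda\}\le1/3.\tag{8}$$

For the upper tail, set $K=\lceil e^t\rceil$, $y=D_{Kn}+8\lambda$ and $\pi=P\{Y_n>y\}$. Suppose that $\pi\ge1/K$. Take $\lceil1/\pi\rceil$ disjoint blocks of length $n$ among the first $Kn$ observations, and let $A$ be the event that some block has regret above $y$. Then $P(A)\ge1-e^{-1}$, and the conditional bound in Lemma 1 gives
$$E[e^{y-Y_{Kn}}1_A]\le\sum_jE\big[e^{Y^{(j)}-Y_{Kn}}1\{Y^{(j)}>y\}\big]\le\lceil1/\pi\rceil\pi\le2.$$
Hence $P\{Y_{Kn}>y-2\}\ge1-e^{-1}-2e^{-2}>1/3$, contrary to (8). So $\pi<1/K\le e^{-t}$. The claim follows because $D_{Kn}-D_n\le\lambda\log K\le\lambda(t+1)$.

For the lower tail, set $K=\lceil t\rceil$ and take $K$ blocks of length $i=\lfloor n/K\rfloor$, possibly zero, among the first $n$ observations. By (8), some block has regret at least $D_i-6\lambda$, except with probability at most $3^{-K}$. The variable $\xi$ of Lemma 1 exceeds $t$ with probability at most $e^{-t}$. Outside these two events,
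$$D_n-Y_n\le D_n-D_i+6\lambda+\log K+t.$$
Now use $D_n-D_i\le\lambda(1+\log K)$ and $K\le3t/2$. ∎

## 6. PROOF OF THE RISK THEOREM

We treat separately the regions where the unnormalized estimate is too large and too small. For $f\ge0$ with $0<\int f<\infty$, let $A^+(f)$ and $A^-(f)$ be the integrals of the nonnegative function $p\log(p/f)-p+f$ over $\{f>p\}$ and $\{f\le p\}$, respectively. Since $\log z\le z-1$,
$$D\Big(p,\,f\big/\textstyle\int f\Big)\le A^+(f)+A^-(f),\tag{9}$$
with equality when $f$ is a density.

We have $A^-(f)=\int p\,\psi(\log(p/f))$, where
$$\psi(v)=e^{-v^+}-1+v^+.$$
The function $\psi$ is convex and nondecreasing, and $\psi(2v)\le4\psi(v)$. It is bounded by $h(v)=\min\{v^+,(v^+)^2\}$.

We use Jensen's inequality in a weighted form. If $\Phi$ is convex with $\Phi(0)=0$, and positive numbers $c_n$ satisfy $\sum_{n<N}1/c_n\le N$, then
$$N\,\Phi\Big(\frac1N\sum_{n<N}v_n\Big)\le\sum_{n<N}\frac{\Phi(c_nv_n)}{c_n}.\tag{10}$$
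One admissible choice of the $c_n$ is $b_n=2\sqrt{(n+1)/N}$.

The first of three lemmas handles $A^+$. For later use we state it for the power means $f_\alpha=(N^{-1}\sum_{n<N}\hat p_n^{\,\alpha})^{1/\alpha}$, with $f_0=G_N$. Set $\beta=1/2$ for $\alpha\le1/2$ and $\beta=(1-\alpha)/(2\alpha)$ for $\alpha>1/2$.

**Lemma 2:** *Excess mass. For $0\le\alpha<1$,*
$$N\,EA^+(f_\alpha)\le C_\alpha\sum_{n<N}\Big(\frac{n+1}N\Big)^\beta r_n.$$

*Proof of Lemma 2:* Power means increase with $\alpha$, and $A^+$ increases with $f$, so we may assume $\alpha\ge1/2$. Put $s=1/\alpha\in(1,2]$ and
$$\Phi(v)=(1+v)^s-1-s\log(1+v),\qquad v\ge0.$$
This function is convex and increasing. Its ratio to $\min\{v^2,v^s\}$ is bounded above and below by positive constants depending on $s$. Hence $\Phi(bv)\le C_\alpha b^s\Phi(v)$ for $0<b\le2$.

Where $p>0$, let $v_n=((\hat p_n/p)^\alpha-1)^+$. The integrand of $A^+(\hat p_n)$ is $p\Phi(v_n)$, and that of $A^+(f_\alpha)$ is at most $p\Phi(N^{-1}\sum v_n)$. Apply (10) with $c_n=b_n$. Where $p=0$, apply it instead to the function $v^s$ and the values $v_n=\hat p_n^{\,\alpha}$. Integration gives
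$$NA^+(f_\alpha)\le C_\alpha\sum_{n<N}b_n^{s-1}A^+(\hat p_n).$$
Finally, $(s-1)/2=\beta$ and $EA^+(\hat p_n)\le r_n$. ∎

The next lemma is a counterpart of Theorem 3 that assumes no rate and uses only sample sizes up to $N$.

**Lemma 3:** *Fluctuations. For $1\le n\le N/2$ we have $E[((D_n-Y_n)^+)^2]\le C\kappa(n)^2$. Also $(Y_n-D_n)^+=T'+T''$ for nonnegative variables with*
$$E[(T')^2]\le C\kappa(n)^2,\qquad ET''\le C\kappa(n)(n/N)^{3/4}.$$

*Proof of Lemma 3:* Write $\kappa=\kappa(n)$ and $T=Y_n-D_n$.

For the lower deviation, let $K\ge2$ be an integer, $i=\lfloor n/K\rfloor$ and $\Delta=D_n-D_i+1$. By (5), $\Delta\le2K^{1/4}\kappa$. By (3), $P\{Y_i<D_i-3\Delta\}\le1/3$. Apply Lemma 1 to $K$ blocks of length $i$. With probability at least $1-3^{-K}-e^{-K}$,
$$D_n-Y_n\le4\Delta+\log K+K\le10K\kappa.$$
Summing this tail bound over $K$ gives the first assertion.

For the upper deviation, let $K$ be an integer with $2\le K\le N/n$, and let $T_1,\ldots,T_K$ be independent copies of $T$. By (2), (3) and (5), both $E\max_jT_j$ and $ET^-$ are at most $3K^{1/4}\kappa$. Since $\max_jT_j^+\le\max_jT_j+T_1^-$,
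$$E\max_jT_j^+\le t_K/2,\qquad\text{where } t_K=12K^{1/4}\kappa.$$
In particular, all the $T_j$ are at most $t_K$ with probability at least $1/2$.

We now use a standard estimate for maxima of independent variables (compare Giné and Zinn 1983). The events that $T_j$ alone exceeds $t_K$ are disjoint, so $t_K/2\ge(K/2)E[T1\{T>t_K\}]$. That is,
$$E[T1\{T>t_K\}]\le t_K/K.\tag{11}$$

Let $2^l$ be the largest power of two not exceeding $N/n$. Set $T''=T1\{T>t_{2^l}\}$ and $T'=T^+-T''$. The bound on $ET''$ follows from (11). Also by (11),
$$E[(T')^2]\le t_2^2+\sum_{j=1}^{l-1}t_{2^{j+1}}t_{2^j}2^{-j}\le C\kappa^2.\qquad∎$$

The third lemma passes from the regret to its increments.

**Lemma 4:** *Increments. For $1\le n\le N/2$ and $0<c\le1$,*
$$\frac1c\sum_{i=\lfloor n/2\rfloor}^{n-1}E\psi(cJ_i)\le C\big\{c\,\kappa(n)^2+\kappa(n)(n/N)^{3/4}\big\}.$$

*Proof of Lemma 4:* Put $n_0=\lfloor n/2\rfloor$ and $S=\sum_{i=n_0}^{n-1}h(J_i)$. We have $\log\cosh(v/2)\ge h(v)/10$ for all $v$. For $0\le v\le1$ this follows from $\log\cosh u\ge u^2/2-u^4/12$, and for $v\ge1$ it follows by convexity.

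We use the familiar device of averaging a density with the true one (as in Birgé and Massart 1993). The variable
$$e^{-J_i/2}\cosh(J_i/2)=\frac{1+e^{-J_i}}2$$
has conditional expectation at most one given $X^i$. Multiplying over $i$ shows that $\zeta=S/10-(Y_n-Y_{n_0})/2$ has $Ee^\zeta\le1$. Hence $E[(\zeta^+)^2]\le2$, and
$$S\le5(D_n-D_{n_0})+5(Y_n-D_n)^++5(D_{n_0}-Y_{n_0})^++10\zeta^+.$$

The third term vanishes if $n_0=0$. Otherwise $\kappa(n_0)\le3^{1/4}\kappa(n)$ by (4). So (5) and Lemma 3 give $S\le S'+S''$ for nonnegative variables with
$$E[(S')^2]\le C\kappa(n)^2,\qquad ES''\le C\kappa(n)(n/N)^{3/4}.$$
In particular $ES\le C\kappa(n)$.

For $c\le1$ we have both $h(cv)\le ch(v)$ and $h(cv)\le c^2\{h(v)+h(v)^2\}$. Therefore
$$\sum_{i=n_0}^{n-1}\psi(cJ_i)\le\min\{cS,\;c^2S+c^2S^2\}\le c^2S+h(cS)\le c^2S+4c^2(S')^2+4cS''.$$
Take expectations, divide by $c$, and use $\kappa(n)\ge1$. ∎

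*Proof of Theorem 1:* Lemma 2 with $\alpha=0$ gives $N\,EA^+(G_N)\le C\kappa(N)$. By (9), it remains to bound $A^-(G_N)$. Since $X_{n+1}$ has density $p$ and is independent of $\hat p_n$, inequality (10) gives
$$N\,EA^-(G_N)\le\sum_{n<N}\frac{E\psi(c_nJ_n)}{c_n}\tag{12}$$
for any admissible constants $c_n$.

Suppose first that $M\le N/16$, and choose
$$c_n=\begin{cases}\dfrac{16M}N\Big(\dfrac{n+1}M\Big)^{3/4},&0\le n<M,\\[2mm] 1,&M\le n<\lfloor N/2\rfloor,\\[1mm] 2,&\lfloor N/2\rfloor\le n<N.\end{cases}$$
The reciprocals sum to at most $N/4$ on the first range and at most $3N/4$ on the other two, so this choice is admissible.

We have $E\psi(J_n)\le r_n$ and $E\psi(2J_n)/2\le2r_n$. By (5), the terms of (12) with $n\ge M$ total at most
$$(D_N-D_M)+(D_N-D_{\lfloor N/2\rfloor})\le D_N-D_M+2\kappa(N).$$

Divide the remaining terms into the ranges $M_{j+1}\le n<M_j$, where $M_j=\lfloor M/2^j\rfloor\ge1$. By convexity $\psi(cv)/c$ is nondecreasing in $c$. So on the $j$th range we may replace $c_n$ by its largest value
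$$\gamma_j=\frac{16M}N\Big(\frac{M_j}M\Big)^{3/4}\le1.$$
By Lemma 4 and then (4), this range contributes at most
$$C\Big\{\gamma_j\kappa(M_j)^2+\kappa(M_j)\Big(\frac{M_j}N\Big)^{3/4}\Big\}\le C\Big\{\frac MN\kappa(M)^2\Big(\frac{M_j}M\Big)^{1/4}+\kappa(N)\Big(\frac{M_j}N\Big)^{1/2}\Big\}.$$
Since $M_j\le2^{-j}M$, summation over $j$ gives the claimed remainder.

Now suppose $M>N/16$. If $N<16$, then $N\rho_N\le D_N\le2\kappa(N)$. Otherwise apply the bound just proved with $M'=\lfloor N/16\rfloor$, which satisfies $N/32\le M'\le M$. By (5) and (4), $D_N-D_{M'}\le2\kappa(N)$ and $\kappa(M')\le32^{1/4}\kappa(M)$. This gives the theorem for $M$ as well. ∎

## 7. INTERMEDIATE MEANS

The two estimators considered in Barron's reply are the endpoints $\alpha=0$ and $\alpha=1$ of the power means. We have seen that one can lose a factor $\log\lambda$ and the other a factor $\log N$. Neither loss occurs in between.

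**Theorem 4:** *For $0<\alpha<1$, with $\beta$ as in Section 6,*
$$N\,ED\Big(p,\,f_\alpha\big/\textstyle\int f_\alpha\Big)\le\displaystyle\min\Big\{D_N,\;C_\alpha\sum_{n<N}\Big(\frac{n+1}N\Big)^\beta r_n\Big\}.$$
*In particular the risk is at most $C_\alpha\lambda/N$ if $r_n\le\lambda/(n+1)$ for $n<N$. The predictors need not be Bayes.*

*Proof:* The first bound holds because $f_\alpha\ge G_N$ and $\int f_\alpha\le1$. For the second, by (9) and Lemma 2 it suffices to treat $A^-(f_\alpha)$.

Fix $x$ with $p(x)>0$, and write $u=\log(p/f_\alpha)$ and $u_n=\log(p/\hat p_n)$. Let $u'$ be the average of $u_n$ over $\lfloor N/2\rfloor\le n<N$. Then $e^{-\alpha u}\ge\frac12e^{-\alpha u'}$ by Jensen's inequality.

If $\alpha u\ge2\log2$, it follows that $u\le2u'$. As $b_n\ge1$ on this range of $n$,
$$N\psi(u)\le4N\psi(u')\le8\sum_{n<N}b_n\psi(u_n).$$

If $0<\alpha u<2\log2$, then
$$\frac{\alpha u}4\le1-e^{-\alpha u}\le\frac1N\sum_{n<N}(1-e^{-u_n^+}).$$
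Use $\psi(u)\le u^2/2$, inequality (10) for the square function, and $(1-e^{-v^+})^2\le2\psi(v)$. These give
$$N\psi(u)\le16\alpha^{-2}\sum_{n<N}b_n\psi(u_n).$$

If $u\le0$, then $\psi(u)=0$. So the last bound holds in all cases. Integrating against $p$ and taking expectations gives $N\,EA^-(f_\alpha)\le16\alpha^{-2}\sum_nb_nr_n$, which suffices because $\beta\le1/2$. ∎

Each intermediate mean thus keeps the resolvability bound with constant one, and also keeps the order $\lambda/N$ of the individual risks. The examples of Sections 4.1 and 4.3 show that the range $0<\alpha<1$ cannot be extended to either endpoint.
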